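# What a Black-box Teacher Can Teach: Exact Disagreement Feedback and Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black-box teacher, in the sense of Cao, Guo, Tsang and Kwok, answers each submitted hypothesis with one exact real number: its average disagreement with the teacher. We determine what can be learned from these answers alone. If the teacher may have any positive bias, or if the loss is symmetric, a class can be learned with a bounded number of calls if and only if it is PAC learnable under pure differential privacy. The main step shows that $q$ adaptive calls of unlimited precision force the representation dimension to be at most $2^{O(q)}$, whatever the size of the domain. For biased teachers on finite domains we also characterize the number of calls up to a polynomial: $q$ calls correspond to $\mathrm{poly}(q)$ hidden examples, questioned for $\mathrm{poly}(q)$ rounds with answers of $2^{\mathrm{poly}(q)}$ bits. For active learning from an unbiased teacher, two calls replace all labels. Under a symmetric loss, however, no bounded number of calls improves the worst-case rate $1/T$ after $T$ examples unless the class is learnable under pure privacy.

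**Keywords:** Black-box Teaching, Error Disagreement, Statistical Queries, Representation Dimension, Active Learning.

## 1. Introduction

Hypothesis pruning discards the candidates that the queried labels show to be poor (Beygelzimer et al., 2009; Cortes et al., 2019). Cao et al. (2022) add a teacher to this process. The teacher holds a hypothesis $h^{\mathcal T}$ close to the optimal one, and reveals only the disagreement $\mathcal F^{\mathcal T}(h)$ between $h^{\mathcal T}$ and a hypothesis $h$ of the learner. They use this number to tighten the pruning rule, which improves the constants in the bounds on generalization error and label complexity.

Their analysis leaves open how much such a teacher can convey. Counting bits gives no answer, because the feedback is an exact real number. A learner who knows the input distribution can pack arbitrarily many predictions into the digits of one answer. A learner who does not know it can still use each answer to cancel unknown terms in the next, and so read more digits in every round.

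We determine the limit of this process. Our contributions are the following.

- **Which classes can be taught.** For biased teachers, and for unbiased teachers under a symmetric loss, feedback alone teaches exactly the classes learnable under pure differential privacy (Theorems 4 and 8). The equivalence fails in the remaining case (Proposition 9).
- **How many calls are needed.** For biased teachers, exact feedback is polynomially equivalent to a discrete model in which the learner questions a few hidden examples (Theorem 6).
- **What the teacher gives an active learner.** Feedback can remove the need for labels, but it improves the order of the generalization error only for privately learnable classes (Section 7).

**Organization.** Section 2 states the main results and Section 3 discusses earlier work. Section 4 defines the model, and Section 5 gives the two characterizations. Section 6 treats the exceptional case. Section 7 returns to active learning and Section 8 concludes. All proofs are in Appendix A.

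**Notation.** The input space $\mathcal X$ is countable, and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is nonempty. A *teacher* is the joint law $\mu$ of an input $x$ and the prediction $y=h^{\mathcal T}(x)\in\{\pm1\}$. The prediction may be randomized, as when the teacher uses features that the learner lacks. For a classifier $h$, put $\mathrm{er}_\mu(h)=\mu\{h(x)\ne y\}$ and $\mathrm{opt}_\mu=\inf_{h\in\mathcal H}\mathrm{er}_\mu(h)$. The error on a sample $S$ is $\mathrm{er}_S$. Algorithms are randomized, Borel measurable and computationally unrestricted. The letter $C$ denotes universal constants.

## 2. Main Theoretical Results

**Main Progress.** We study all learners that use disagreement feedback. They may submit arbitrary hypotheses, choose them adaptively, and read every digit of the answers.

**Main Assumption.** The teacher is $\epsilon$-*biased*: some $h^*\in\mathcal H$ has $\mathrm{er}_\mu(h^*)\le\epsilon$. The learner does not know $\mu$.

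**Main Technique.** We move a small part of the teacher's mass to random points with heavy-tailed weights. After Gaussian elimination against the earlier queries, each query has one such point whose random weight hides the low-order digits of the answer. The number of remaining digits grows by at most a constant factor per call. A change of measure then compares the real interaction with one that is independent of the target.

**Main Theorem 0.1.** *Suppose that $\epsilon>0$ or that the loss is symmetric. Then $\mathcal H$ is learnable from a bounded number of feedback calls if and only if it is PAC learnable under pure differential privacy. For fixed $\epsilon$, accuracy $1/8$ and confidence $3/4$, the optimal number of calls lies between $\Omega(\log R)$ and $R^{O(1)}$ as the representation dimension $R$ grows.*

The logarithmic end is attained by thresholds. For $\epsilon>0$, other classes require nearly $R$ calls. The next theorem identifies the quantity that governs the number of calls.

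**Main Theorem 0.2.** *Consider biased teachers on a finite domain. Let $k$ be the least value of $m+r+\log_2 b$ for a learner that questions $m$ hidden examples for $r$ rounds, with $b$-bit answers. Allowing an arbitrarily small fixed slack in bias, accuracy and confidence, the optimal number $q$ of calls satisfies*
$$k=\widetilde O(q)\qquad\text{and}\qquad q=O(k^4).$$
*The constants depend on neither the class nor the domain.*

## 3. Related Work

### 3.1 Active Learning and Machine Teaching

**Label complexity.** Without a teacher, minimax label complexity is governed by the VC dimension and the star number (Hanneke and Yang, 2015; Hanneke, 2025). The bounds of Cao et al. (2022) have the same order as those of importance weighted active learning, and do not count feedback calls.

**Black-box teaching.** Liu et al. (2018) and Dasgupta et al. (2019) study a teacher who selects examples for an unknown learner. Here the teacher is the unknown party, and it supplies no examples.

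### 3.2 Learning from Scalar Answers

**Positive tolerance.** A feedback call is a statistical query (Kearns, 1998) of tolerance zero. Under a symmetric loss it is a correlational query (Bshouty and Feldman, 2002). Feldman (2009) showed that nonlinear losses give access to general statistical queries.

The characterizations and lower bounds in this literature require positive tolerance (Feldman, 2011, 2017). With positive tolerance, one can enumerate the rounded transcripts and obtain a finite list of hypotheses (Hopkins et al., 2022). Such queries are also related to reading few bits from each example (Ben-David and Dichterman, 1998; Steinhardt et al., 2016). These reductions give no bound at tolerance zero. Abbe et al. (2021) extract examples from precise averages over finite batches, whereas our averages are over an arbitrary distribution.

**Exact linear measurements.** Indyk et al. (2011) locate a dominant coordinate of an $N$-dimensional vector with $O(\log\log N)$ adaptive measurements. Our upper bound combines their method with precision sampling (Andoni et al., 2011; Jayaram and Woodruff, 2018).

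The closest precedent for our lower bound is Price and Woodruff (2013). They show that, under Gaussian noise, information about one hidden index grows at most geometrically. They also absorb rounding errors into noise, at a cost of $O(\log N)$ bits per measurement. We use both ideas. Our perturbation must additionally be nonnegative and small in $\ell_1$, and it must work for an arbitrary class with no dependence on $N$. Kunsch et al. (2024) and Kunsch and Wnuk (2026) discuss the difficulty of adaptive lower bounds under an $\ell_1$ constraint.

**Private learning.** Beimel et al. (2019) characterize pure private learning by the representation dimension. Feldman and Xiao (2015) relate that dimension to one-way communication.

## 4. Error Disagreement-based Feedback

### 4.1 Error Disagreement

The loss is $\ell(z,y)=\varphi(yz)$ for $z\in[-1,1]$, where $\varphi$ is continuous, non-increasing and non-constant. As in Cao et al. (2022), the feedback on $h:\mathcal X\to[-1,1]$ is
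$$\mathcal F^{\mathcal T}(h)=\mathbb E_{(x,y)\sim\mu}\,\kappa(h(x),y),\qquad \kappa(z,y)=\max_{y'\in\{\pm1\}}|\ell(z,y')-\ell(y,y')|.$$
For binary $h$, it equals $(\varphi(-1)-\varphi(1))\,\mathrm{er}_\mu(h)$. It bounds the difference between the risks of $h$ and $h^{\mathcal T}$ under any distribution of true labels.

The loss is *symmetric* if $\varphi(z)+\varphi(-z)$ is constant. The expected 0-1 loss of a randomized prediction, the hinge loss on $[-1,1]$ and the sigmoid loss are symmetric. The logistic and squared losses are not.

**Lemma 1.** *For bounded $\phi$, two calls determine $\mathbb E_\mu[y\phi(x)]$. If the loss is symmetric, every call is equivalent to one such correlation. Otherwise, four calls determine $\mathbb E_\mu[\phi(x,y)]$ for any bounded $\phi$.*

### 4.2 Teaching Model

**Assumption 2.** *For a given $\epsilon\in[0,1/2]$, the teacher is $\epsilon$-biased.*

Up to normalization of the loss, this is the teaching assumption of Cao et al. for binary predictions. We call the teacher *unbiased* if $\epsilon=0$.

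**Definition 3.** An $(\epsilon,\alpha,\delta)$-*learner* is an algorithm that, for every $\epsilon$-biased teacher, outputs with probability at least $1-\delta$ a classifier $\widehat h$ satisfying $\mathrm{er}_\mu(\widehat h)\le\mathrm{opt}_\mu+\alpha$. It is a *feedback learner with $q$ calls* if its only access to $\mu$ is through at most $q$ adaptive evaluations of $\mathcal F^{\mathcal T}$.

Neither the queries nor the output need belong to $\mathcal H$.

### 4.3 Representation Dimension

Define
$$\mathrm{Rep}_\alpha(\mathcal H)=\inf_\pi\ \sup_{g\in\mathcal H,\;D}\ \ln\frac1{\pi\{h:D(h\neq g)\le\alpha\}},$$
where $\pi$ ranges over distributions on $\{\pm1\}^{\mathcal X}$ and $D$ over distributions on $\mathcal X$. Up to an additive constant, $\mathrm{Rep}_{1/4}$ is the representation dimension of Beimel et al. (2019). Their random list is obtained by drawing independently from $\pi$, and $\pi$ is obtained by drawing uniformly from their list.

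We use two published facts.

- **(F1)** (Beimel et al., 2019.) The class $\mathcal H$ is PAC learnable under pure differential privacy if and only if $\mathrm{Rep}_{1/4}(\mathcal H)<\infty$. In that case, boosting gives $\mathrm{Rep}_\alpha(\mathcal H)<\infty$ for every $\alpha>0$.
- **(F2)** (Feldman and Xiao, 2015.) Thresholds on $N$ points have representation dimension $\Theta(\log N)$. Lines in $\mathbb F_p^2$ have Littlestone dimension 2 and representation dimension $\Omega(\log p)$.

## 5. Black-box Teaching

### 5.1 Teaching Implies Private Learning

**Theorem 4.** *Suppose that $\mathcal H$ has an $(\epsilon,\alpha,1/4)$ feedback learner with $q\ge1$ calls. Let $0<\eta\le1/8$, and assume that $\eta\le\epsilon$ or that the loss is symmetric. Then*
$$\mathrm{Rep}_{\alpha+4\eta}(\mathcal H)\le C\,5^q\big(q+\ln(1/\eta)\big).$$

When $\eta\le\epsilon$, the proof uses only that the feedback is linear in $\mu$. It therefore covers every bounded loss and arbitrary statistical queries of tolerance zero.

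### 5.2 The Number of Feedback Calls

**Definition 5.** An $(m,r,b)$-*interview* draws $m$ independent examples from $\mu$ and keeps them hidden. In each of $r$ rounds, it chooses for each example a function $\mathcal X\times\{\pm1\}\to\{0,1\}^b$ and receives its value on that example. The choices may depend on all earlier rounds.

**Theorem 6.** *Let $\mathcal X$ be finite and $0<\eta\le1/2$.*

1. *Let $\epsilon+\eta\le1/2$. An $(\epsilon+\eta,\alpha,\delta)$ feedback learner with $q\ge1$ calls yields an $(\epsilon,\alpha+\eta,\delta+\eta)$ interview learner with*
$$m=O\big(q\eta^{-2}\ln(q/\eta)\big),\qquad r\le q+1,\qquad b=O\big(5^q\ln(q/\eta)\big).$$
2. *An $(\epsilon,\alpha,\delta)$-learner that uses an $(m,r,b)$-interview yields an $(\epsilon,\alpha,\delta+\eta)$ feedback learner with*
$$O\big(m^4\eta^{-3}+mr+m\log b\big)\ \text{ calls.}$$

Thus unlimited precision reads exponentially many bits about an example, but the number of examples that it can reach is only nearly linear in $q$.

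### 5.3 Learning Guarantees

**Corollary 7.** *There is an $(\epsilon,\alpha,\delta)$ feedback learner with $\mathrm{poly}(\mathrm{Rep}_{\alpha/2}(\mathcal H),1/\alpha,1/\delta)$ calls. If $\mathcal H$ has VC dimension $d$ and $|\mathcal X|=N\geq4$, then $\mathrm{poly}(d,1/\alpha,1/\delta)\log\log N$ calls suffice.*

**Theorem 8.** *Suppose that $\epsilon>0$ or that the loss is symmetric. The following are equivalent.*

1. *For some finite $q$, the class $\mathcal H$ has an $(\epsilon,1/8,1/4)$ feedback learner with $q$ calls.*
2. *For all $\alpha,\delta>0$, it has an $(\epsilon,\alpha,\delta)$ feedback learner with a bounded number of calls.*
3. *Its representation dimension is finite.*
4. *It is PAC learnable under pure differential privacy.*

By (F2), thresholds on $N$ points require $\Theta(\log\log N)$ calls. The exponential in Theorem 4 is therefore necessary, and linear classifiers on $\mathbb Q^n$ cannot be taught by any bounded number of calls.

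For fixed $\epsilon>0$, Theorem 6(1) and the PAC lower bound of $\Omega(d)$ examples give $q=\Omega(d/\log d)$. For the class of all functions on $d$ points, this is nearly linear in the representation dimension.

## 6. Unbiased Teaching with a Non-symmetric Loss

The hypothesis of Theorem 8 cannot be dropped.

**Proposition 9.** *If the loss is not symmetric and $\mathcal H$ has Littlestone dimension $L$, then for every $\delta>0$ there is a $(0,0,\delta)$ feedback learner with $8(L+1)$ calls.*

Consider the class of lines in the disjoint union of all the planes $\mathbb F_p^2$. It has Littlestone dimension 2 and infinite representation dimension. Under the logistic loss, an unbiased teacher can teach it in 24 calls. No bounded number suffices under the hinge loss, or under any loss once a positive bias is allowed.

## 7. Black-box Teaching-based Active Learning

We now give the learner a stream of examples in addition to the feedback.

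**Label complexity.** A long unlabeled stream lets the learner decode the digits of an answer. This encoding is familiar from label inference on a known finite test set (Aggarwal et al., 2021).

**Proposition 10.** *Every class of VC dimension $d$ has a $(0,\alpha,\delta)$-learner that uses two feedback calls, no labels, and a number of unlabeled examples depending only on $d,\alpha,\delta$.*

**Generalization error.** With $T$ examples labeled by an unbiased teacher, error $O(d/T)$ is attainable at constant confidence without feedback (Hanneke, 2016). Feedback improves this order only for privately learnable classes.

**Corollary 11.** *Suppose that $\epsilon>0$ or that the loss is symmetric.*

1. *If the representation dimension is finite, every positive excess error is attainable with no examples.*
2. *Otherwise, every learner with $T\geq1$ teacher-labeled examples and any finite budget of calls has, for some $\epsilon$-biased teacher, excess error above $1/(64T)$ with probability above $1/8$.*

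## 8. Conclusion

For biased teachers or symmetric losses, exact disagreement feedback teaches precisely the classes learnable under pure differential privacy. For biased teachers, its cost is polynomially equivalent to the size of an interview.

We have not characterized unbiased teaching under a non-symmetric loss, which is strictly more powerful. The best exponent in Theorem 6(2), computational efficiency, and teachers with real-valued predictions are also left open.

## Appendix A. Proof

### A.1 Preliminary lemmas

**Proof of Lemma 1.** Write $\kappa(z,y)=\kappa_0(z)+y\kappa_1(z)$ and $c=\varphi(-1)-\varphi(1)>0$. Since $\kappa(-z,y)=\kappa(z,-y)$, the function $\kappa_0$ is even and $\kappa_1$ is odd. Hence
$$\mathcal F^{\mathcal T}(h)-\mathcal F^{\mathcal T}(-h)=2\,\mathbb E[y\kappa_1(h(x))],\qquad \mathcal F^{\mathcal T}(h)+\mathcal F^{\mathcal T}(-h)=2\,\mathbb E[\kappa_0(h(x))].$$
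The function $\kappa_1$ is continuous and $\kappa_1(\pm1)=\mp c/2$. So $\kappa_1\circ h$ can be any sufficiently small multiple of $\phi$.

Put $p=\varphi(z)-\varphi(1)$ and $p'=\varphi(-1)-\varphi(-z)$. Then $\kappa(z,1)=\max(p,p')$ and $\kappa(z,-1)=c-\min(p,p')$, so $2\kappa_0(z)=c+|p-p'|$. Thus $\kappa_0$ is constant exactly when the loss is symmetric. Otherwise its range contains an interval, and two calls give the mean of any bounded function of $x$. Finally, every $\phi(x,y)$ has the form $\phi_0(x)+y\phi_1(x)$. ∎

**Lemma 12.** *Let $U$ be uniform on $[0,1]^n$ and let $k\le n$. Define its transcript recursively by*
$$y_j=\langle\Lambda_j(y_{<j}),U\rangle+o_j(y_{<j}),\qquad j\le k,$$
*where $\Lambda_j$ and $o_j$ are Borel. For $y\in\mathbb R^k$, let $\Lambda(y)$ be the matrix with rows $\Lambda_j(y_{<j})$.*

1. *Suppose that for each $y$ a set $I(y)$ of $k$ columns with nonzero minor is chosen measurably. Let $u(y,u')$ be the point with transcript $y$ whose coordinates outside $I(y)$ are $u'$. For Borel $F\ge0$ vanishing outside the cube,*
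$$\mathbb EF(U)=\int_{\mathbb R^k}\frac1{|\det\Lambda(y)_{I(y)}|}\int_{\mathbb R^{n-k}}F(u(y,u'))\,du'\,dy.$$
2. *Let $\Omega\subseteq\mathbb R^k$ be Borel. If for each $y\in\Omega$ the matrix $\Lambda(y)$ has a $k\times k$ minor of absolute value at least $\tau>0$, then $\Pr(y\in\Omega)\le\mathrm{Leb}(\Omega)/\tau$.*

*Proof.* The points with a given transcript $y_{<j}$ form an affine space, on which the $j$th measurement is a fixed affine function. Slice this space by the level sets of that function. Fubini's theorem contributes the reciprocal of the distance from $\Lambda_j$ to the span of the earlier rows. By induction,
$$\int F=\int_{\mathbb R^k}\det(\Lambda\Lambda^\top)^{-1/2}\int_{\{u\text{ has transcript }y\}}F\,d\mathrm{vol}_{n-k}\,dy .$$
The parametrization $u'\mapsto u(y,u')$ has Jacobian $\det(\Lambda\Lambda^\top)^{1/2}/|\det\Lambda_I|$. This proves (1).

For (2), whenever a row first depends on its predecessors, replace it and all later rows by independent ones. This changes no run whose transcript lies in $\Omega$. Apply (1) to the indicator of the points of the cube with transcript in $\Omega$, using a largest minor. The inner integral is at most 1. ∎

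**Lemma 13.** *Let $E_j$ be finitely many independent variables, each stochastically at least a standard exponential, and let $c_j\ge0$. For $a>0$,*
$$\Pr\Big(\sum_j c_j^2/E_j^2>a^2\Big)\le \frac2a\sum_jc_j.$$

*Proof.* The probability is at most $\sum_j\mathbb E\min\{1,c_j^2/(aE_j)^2\}$. The $j$th term is at most $\int_0^\infty\min\{1,c_j^2/(as)^2\}\,ds=2c_j/a$. ∎

We also use the standard *exponential race*. Let $E_x$ be independent standard exponentials, and let $c_x\ge0$ have positive sum. The winner $J=\arg\min_x E_x/c_x$ has law proportional to $c$. The winning time $T$ is independent of $J$ and exponential with rate $\sum_xc_x$. Given $(J,T)$, the variables $E_x-Tc_x$ for $x\ne J$ are independent standard exponentials.

### A.2 The perturbed teacher

Let $\bar\mu$ be a distribution with full support on a finite set $Z$. Fix $m\ge1$, $1\le q\le|Z|$ and $0<\eta\le1/8$. A random *secret* $\omega$ specifies signs $\sigma\in\{\pm1\}^Z$ and points $s_1,\dots,s_m$, each with marginal law $\bar\mu$. The secret may contain further data, and its parts may be dependent.

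Independently of $\omega$ and of each other, draw standard exponentials $E_{r,x}$ and uniform variables $u_{r,x},v_i\in[0,1]$, for $r\le q$, $x\in Z$ and $i\le m$. Put
$$\lambda=\frac{\eta^3}{8q^2},\qquad W_{r,x}=\lambda\frac{\bar\mu(x)^2}{E_{r,x}^2},$$
$$w(x)=\sum_{i:\,s_i=x}\frac{1+\eta v_i}m+\sum_{r=1}^qW_{r,x}(1+u_{r,x}),\qquad M=\sum_xw(x).\tag{1}$$
Let $G_0=\{2\sum_{r,x}W_{r,x}\le\eta\}$. Lemma 13 gives $\Pr(G_0^c)\le\eta$. On $G_0$ we have $1\le M\le1+2\eta$, and $w/M$ is within total variation distance $2\eta$ of the empirical law of $S=(s_1,\dots,s_m)$.

A *prober* has an independent random seed $\zeta$. It adaptively chooses linearly independent vectors $\phi_1,\dots,\phi_q\in\mathbb R^Z$ and receives
$$Y_t=\sum_x\phi_t(x)\sigma(x)w(x).$$
In the *mass version* it is told $M$ at the start. In the *plain version* it is not, and $M$ is omitted from all lists of observed variables below. The prober is defined on all real answer sequences, by an arbitrary extension if necessary.

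Linear independence is no restriction. An algorithm with at most $q_0$ arbitrary queries is simulated with $q=\min(q_0,|Z|)$, by computing the answers to dependent queries and padding at the end.

**Pivots.** We define points $x_1,\dots,x_q$ recursively. Let $\psi_t$ be the unique vector in $\phi_t+\mathrm{span}(\phi_1,\dots,\phi_{t-1})$ that vanishes at $x_1,\dots,x_{t-1}$. It is nonzero. Put
$$c_t(x)=\bar\mu(x)\sqrt{|\psi_t(x)|},\qquad C_t=\sum_xc_t(x).$$
Let $x_t$ and $T_t$ be the winner and the winning time of the race $E_{t,x}/c_t(x)$. Then $\psi_t(x_t)\ne0$, so the recursion can continue. Define
$$a_t=W_{t,x_t}|\psi_t(x_t)|=\frac{\lambda}{T_t^2},\qquad z_t=\frac1{a_t}\sum_x\psi_t(x)\sigma(x)w(x),$$
$$\Gamma_t=\frac2{a_t}\Big(\max_i|\psi_t(s_i)|+\sum_{r,x}W_{r,x}|\psi_t(x)|\Big).$$
Then $|z_t|\le\Gamma_t$.

The answers $Y_{\le t}$ can be recovered from $\zeta$, $M$ and $(z_r,x_r,T_r)_{r\le t}$. In particular, $\psi_t$ is a function of $\zeta$, $M$ and $(z_r,x_r,T_r)_{r<t}$. The prober's output is a function of $(\zeta,E,M,z_{\le q})$.

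**Two experiments.** Let $\mathbb P$ denote the experiment above. Under $\mathbb Q$, the triple $(\omega,\zeta,E)$ has the same law, but $M,z_1,\dots,z_q$ are independent of it and of each other. They are uniform on $[1,2]$ and on $[-B_t,B_t]$, respectively. The queries, pivots and output are computed by the functions just described. The constants are
$$L=\frac{4qm}{\eta},\quad K_0=L,\quad\theta_t=L^2K_{t-1},\quad B_t=\tfrac12L^3\theta_t^4,\quad K_t=2B_tK_{t-1}.$$
Thus $K_t=L^{11}K_{t-1}^5$, and so
$$K_q\le L^{4\cdot5^q}.\tag{2}$$

In the mass version, let $f_t$ be the unique vector in $\mathrm{span}(\phi_1,\dots,\phi_t)$ that equals $\sigma$ at $x_1,\dots,x_t$. Put
$$V_t=\{\sigma(s_i)f_t(s_i)\le0\text{ for some }i\}.$$
In the plain version, $V_t$ is the sure event. In both versions put
$$G_t=G_{t-1}\cap V_t\cap\{\Gamma_t\le B_t\}.$$
Let $\mathcal A_t$ be the $\sigma$-field generated by $(\omega,\zeta,E,M,z_{\le t})$. For $t\ge1$, each of $V_t$, $\Gamma_t$ and $G_t$ is $\mathcal A_{t-1}$-measurable.

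**Lemma 14.**

1. *For $0\le t\le q$ and $\mathcal E\in\mathcal A_t$, we have $\mathbb P(\mathcal E\cap G_t)\le K_t\,\mathbb Q(\mathcal E)$.*
2. *For $1\le t\le q$, we have $\mathbb P(G_{t-1}\cap\{\Gamma_t>B_t\})\le\eta/q$.*

*Proof of (1).* Condition on $(\omega,\zeta,E)$. The observed variables are then adaptive affine measurements of $(u,v)$. The coefficient of $u_{r,x_r}$ in $z_j$ is zero for $j>r$ and is $\pm1$ for $j=r$. So the rows $z_1,\dots,z_t$ have minor $\pm1$ on these $t$ columns.

In the mass version there is also the row $M$. On $V_t$, choose $i$ with $\sigma(s_i)f_t(s_i)\le0$. For $t=0$, take $f_0=0$ and any $i$. Subtracting a combination of the other rows turns the row $M$ into the row of
$$\sum_x\big(1-\sigma(x)f_t(x)\big)w(x).$$
Its coefficient at each $u_{r,x_r}$ is zero, and its coefficient at $v_i$ is at least $\eta/m$.

In both versions, therefore, some full minor has absolute value at least $\eta/m$ on $G_t$. On that event the transcript also lies in the box on which $\mathbb Q$ is uniform. By Lemma 12(2), the conditional probability of $\mathcal E\cap G_t$ is at most $(m/\eta)\prod_{r\le t}2B_r\le K_t$ times the conditional $\mathbb Q$-probability of $\mathcal E$. Now integrate.

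*Proof of (2).* Work under $\mathbb Q$, and condition on $\zeta$, $M$ and $(z_r,x_r,T_r)_{r<t}$. This fixes $\psi_t$ and leaves the law of $\omega$ unchanged. For every $\theta>0$ we have three bounds.

- Since $\mathbb E\sqrt{|\psi_t(s_i)|}=C_t$, the event $\max_i|\psi_t(s_i)|>C_t^2\theta^2$ has probability at most $m/\theta$.
- The variables $E_{t,\cdot}$ are independent of the conditioning, so $C_tT_t>\theta$ has probability $e^{-\theta}\le1/\theta$.
- In $\sum_{r,x}W_{r,x}|\psi_t(x)|=\lambda\sum_{r,x}c_t(x)^2/E_{r,x}^2$, the terms $(r,x_r)$ with $r<t$ vanish. By successive applications of the race property, the remaining $E_{r,x}$ are conditionally independent and stochastically at least standard exponentials. By Lemma 13, the sum exceeds $\lambda C_t^2\theta^2$ with probability at most $2q/\theta$.

Outside these events, $\Gamma_t\le2(1+\lambda)\theta^4/\lambda\le L^3\theta^4/2$. Take $\theta=\theta_t$ and apply (1) at time $t-1$:
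$$\mathbb P(G_{t-1}\cap\{\Gamma_t>B_t\})\le K_{t-1}\frac{2q+m+1}{\theta_t}\le\frac{4qm}{L^2}\le\frac\eta q.\qquad∎$$

### A.3 Proof of Theorem 4

First let $\mathcal X$ be finite, and put $\rho=\mathrm{Rep}_{\alpha+4\eta}(\mathcal H)<\infty$. We may assume $\rho\ge1$. The pairs $(g,D)$ give only finitely many sets of accurate classifiers. By the minimax theorem, there is a finitely supported prior on $(g,D)$ such that every fixed $h$ satisfies
$$\Pr\big(D(h\ne g)\le\alpha+4\eta\big)\le e^{-\rho}.$$

Put $m=\lceil\rho/(2\eta^2)\rceil$. The secret consists of $(g,D)$ and a sample $S$ of $m$ independent points from $D$, labeled by $g$. Say that $h$ *fits* if $\mathrm{er}_S(h)\le\alpha+3\eta$. By Hoeffding's inequality, a classifier independent of the secret fits with probability at most
$$e^{-\rho}+e^{-2m\eta^2}\le2e^{-\rho}.\tag{3}$$

We apply Section A.2 in one of two ways.

*The case $\eta\le\epsilon$.* Let $\bar\mu$ be the marginal law of a labeled sample point, let $Z$ be its support, and let $\sigma\equiv1$. Use the teacher $w/M$. On $G_0$, the classifier $g$ has error at most $\eta$ for this teacher. A plain prober simulates the learner by first querying the constant vector, which returns $M$.

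*The case of a symmetric loss.* Let $\bar\mu$ be the marginal law of an unlabeled sample point, let $Z$ be its support, and let $\sigma=g|_Z$. Use the unbiased teacher with marginal $w/M$ and labels $g$. By Lemma 1, a prober in the mass version simulates the learner.

In either case the prober makes $q'\le q+1$ queries, and we use Section A.2 with $q'$ in place of $q$. Given $G_0$, the teacher is $\epsilon$-biased and independent of the learner's seed. With probability at least $3/4$, the output has error at most $\alpha+\eta$ for this teacher, and hence fits. Thus
$$\mathbb P(G_0\cap\{\widehat h\text{ fits}\})\ge3/4-\eta.$$

Under $\mathbb Q$ the output is independent of the secret. By (3) and Lemma 14(1),
$$\mathbb P(G_{q'}\cap\{\widehat h\text{ fits}\})\le2K_{q'}e^{-\rho}.$$

In the mass version we must also bound the probability that $V_t$ fails. If it fails, $\mathrm{sign}\,f_t$ makes no error on $S$. The vector $f_t$ is one of $2^t$ candidates, indexed by the possible signs at the pivots. Under $\mathbb Q$, each candidate is independent of the secret. Hence
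$$\mathbb P(G_{t-1}\cap V_t^c)\le K_{t-1}2^{t+1}e^{-\rho}.$$

Splitting according to the first $G_t$ that fails, and using Lemma 14(2), we obtain
$$\tfrac34-\eta\le\eta+2^{q'+2}K_{q'}e^{-\rho}.$$
Since $m\le\rho/\eta^2$, inequality (2) gives
$$\rho\le(q'+3)\ln2+4\cdot5^{q'}\ln(4q'\rho/\eta^3).$$
Apply $a\ln\rho\le\rho/2+a\ln(2a)$ with $a=4\cdot5^{q'}$. This proves the theorem for finite $\mathcal X$.

For countable $\mathcal X$, let $R$ be the bound just proved, and exhaust $\mathcal X$ by increasing finite sets. The learner works for teachers supported on each set. We obtain distributions $\pi_n$ that achieve $R$ on these sets, and extend their classifiers arbitrarily. The space $\{\pm1\}^{\mathcal X}$ is compact and metrizable, so a subsequence converges weakly to some $\pi$.

For finitely supported $D$, the set $\{h:D(h\ne g)\le\alpha+4\eta\}$ is closed and open. Its $\pi$-measure is therefore at least $e^{-R}$. For general $D$, approximation in total variation gives the same bound at accuracy $\alpha+4\eta+\tau$, for every $\tau>0$. Let $\tau\downarrow0$. ∎

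### A.4 Proof of Theorem 6(1)

We need two more properties of the plain version with $Z\subseteq\mathcal X\times\{\pm1\}$ and $\sigma\equiv1$. The first shows that finitely many digits suffice to simulate the prober.

**Lemma 15.** *There is an interview of $s_1,\dots,s_m$ with $q$ rounds and $b=O(5^q\ln L)$ that generates $(\zeta,E,z_{\le q})$ with a law $\widetilde{\mathbb P}$, jointly with $\omega$, such that*
$$\widetilde{\mathbb P}(\mathcal E)\ge\mathbb P(\mathcal E)-3\eta\qquad\text{for all }\mathcal E\in\mathcal A_q.$$

*Proof.* Put $\gamma=\eta/(2qK_q^2)$. The interviewer draws $\zeta,E,u,v$. In round $t$ it computes $\psi_t$ and $a_t$ from the transcript so far. It asks each example for $\psi_t(s_i)/a_t$, clipped to $[-B_t,B_t]$ and rounded to a multiple of $\gamma$. It then computes $z_t$, using these answers for the first sum in (1) and exact values for the second. By (2), each answer has $O(5^q\ln L)$ bits.

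Condition on $(\omega,\zeta,E,v)$. The real and simulated transcripts are both adaptive affine measurements of $u$. At each $z\in\mathbb R^q$ they have the same matrix $\Lambda(z)$. If $z$ belongs to $G_q$, no clipping occurs, and their offsets differ by at most $2\gamma$ in each row.

Let $I(z)$ be the set of columns $(t,x_t)$. The submatrix $\Lambda(z)_{I(z)}$ is triangular with diagonal entries $\pm1$. On $G_q$, its row $t$ has absolute sum at most $B_t/2$. Fix $z\in G_q$ and the coordinates outside $I(z)$. By back substitution, the solutions of the real and simulated linear systems differ in each coordinate by at most
$$2\gamma\prod_tB_t\le\gamma K_q.$$

Let $\mathcal I$ be the event that every $u_{t,x_t}$ lies in $[\gamma K_q,1-\gamma K_q]$. If the real solution lies in the cube and satisfies $\mathcal I$, the simulated solution also lies in the cube. Applying Lemma 12(1) to both systems gives
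$$\widetilde{\mathbb P}(\mathcal E)\ge\mathbb P(\mathcal E\cap G_q\cap\mathcal I).$$

The adaptive measurements $(z_1,\dots,z_{t-1},u_{t,x_t})$ also have a minor $\pm1$. Lemma 12(2) therefore gives
$$\mathbb P(G_q\cap\mathcal I^c)\le\sum_t2\gamma K_qK_{t-1}\le\eta.$$
Finally, $\mathbb P(G_q^c)\le2\eta$ by the bound on $G_0^c$ and Lemma 14(2). ∎

The interview reads far more than $m$ bits, so counting transcripts does not prove generalization. We instead use an argument in the style of sample compression (Littlestone and Warmuth, 1986).

**Lemma 16.** *Suppose that the secret specifies a distribution $\mu$, given which the $s_i$ are independent with law $\mu$. If $m>q$, the prober's output satisfies*
$$\mathbb P\big(\mathrm{er}_\mu(\widehat h)>\mathrm{er}_S(\widehat h)+\eta+q/m\big)\le(m+1)^q(4m/\eta)^q\,e^{-2(m-q)\eta^2}.$$

*Proof.* Condition on $\mu,\zeta,E,u$. The second sum in (1) is now fixed, so observing $Y_t$ is equivalent to observing $\sum_i(1+\eta v_i)\phi_t(s_i)$.

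Perform a new elimination, this time with pivots in the sample. Subtract from $\phi_t$ a combination of the previously retained vectors so that the result $\chi_t$ vanishes at the previous pivots.

- If $\chi_t$ vanishes on all of $S$, set $i_t=0$ and discard $\chi_t$. The answer is then determined by the earlier answers.
- Otherwise retain $\chi_t$. Let $i_t$ be the first index maximizing $|\chi_t(s_i)|$, take $s_{i_t}$ as the pivot, and record
$$y_t=\frac{\sum_i(1+\eta v_i)\chi_t(s_i)}{\eta\,\chi_t(s_{i_t})}\in[-2m/\eta,\,2m/\eta].$$

Fix one of the at most $(m+1)^q$ index sequences $\mathbf i$, with $k$ nonzero entries. When $\mathbf i$ occurs, the output is a function $h_{\mathbf i}(s_{\mathbf i},y)$ of the $k$ pivot examples and the recorded vector $y\in\mathbb R^k$. Given $S$, the recorded measurements have minor 1 on the columns $v_{i_t}$. By Lemma 12(2),
$$\mathbb P(\mathbf i\text{ occurs},\ y\in\Omega\mid S)\le\mathrm{Leb}(\Omega).$$

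Take $\Omega$ to be the set of $y\in[-2m/\eta,2m/\eta]^k$ for which $h_{\mathbf i}(s_{\mathbf i},y)$ has the deviation in the statement. For fixed $y$, this classifier is independent of the other $m-k$ examples. Its error on them is at most its error on $S$ plus $k/m$. By Hoeffding's inequality and Fubini's theorem,
$$\mathbb E\,\mathrm{Leb}(\Omega)\le(4m/\eta)^qe^{-2(m-q)\eta^2}.$$
Sum over $\mathbf i$. ∎

We now prove Theorem 6(1) with $7\eta$ in place of $\eta$, which suffices. For given $(m,r,b)$ there are finitely many deterministic interviews. By the minimax theorem, it is enough to succeed against each finitely supported prior on $\epsilon$-biased teachers $\mu$.

Let $\bar\mu=\mathbb E\mu$ and $S\sim\mu^m$, with $m=\lceil Cq\eta^{-2}\ln(q/\eta)\rceil$. Run the learner on the teacher $w/M$ through a plain prober with at most $q+1$ queries. For large $C$, each of the following events fails with probability at most $\eta$:

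- the event $G_0$;
- $\mathrm{er}_S(h^*)\le\mathrm{opt}_\mu+\eta$, where $h^*$ is optimal for $\mu$;
- $\mathrm{er}_\mu(\widehat h)\le\mathrm{er}_S(\widehat h)+2\eta$, by Lemma 16.

On the first two events, $\mathrm{opt}_{w/M}\le\mathrm{opt}_\mu+3\eta$, so the learner's guarantee applies. With probability at least $1-\delta-3\eta$, we therefore have
$$\mathrm{er}_\mu(\widehat h)\le\mathrm{er}_{w/M}(\widehat h)+4\eta\le\mathrm{opt}_\mu+\alpha+7\eta.$$
Lemma 15 replaces the prober by an interview, at a further cost of $3\eta$ in probability. ∎

### A.5 Proof of Theorem 6(2)

Notation in this subsection is local. Put $\nu(x)=\mu(x,1)-\mu(x,-1)$, so that $\mathrm{er}_\mu(h)=(1-\langle h,\nu\rangle)/2$. By Lemma 1, any linear measurement of $\nu$ costs two calls.

If $\nu=0$, every output is optimal. Otherwise, let $\mu'$ draw $x$ from $p=|\nu|/\|\nu\|_1$ and label it $\mathrm{sign}\,\nu(x)$. Since $\|\nu\|_1\le1$ and $\epsilon\le1/2$, the teacher $\mu'$ is $\epsilon$-biased. The excess error under $\mu$ is $\|\nu\|_1$ times that under $\mu'$. It thus suffices to simulate an interview of $\mu'$. We treat each example with independent randomness.

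**Drawing an example.** Draw standard exponentials $E_x$, put $v_x=\nu(x)/E_x$, and let $J=\arg\max_x|v_x|$. Then $J\sim p$. For a set $A\ni J$, put
$$\rho(A)=\sum_{x\in A\setminus\{J\}}v_x^2/v_J^2.$$
Let $T=E_J/p_J$. Given $(J,T)$, the terms of $\rho(\mathcal X)$ are independent and lie in $[0,1]$. The term at $x$ has mean at most $p_x\int_0^\infty T^2(T+s)^{-2}ds=p_xT$. Since $T$ is a standard exponential,
$$\mathbb E\rho(\mathcal X)\le1,\qquad\mathbb E(1+\rho(\mathcal X))^2\le6.$$
By the race property, $\max_{x\ne J}|v_x|/|v_J|$ is stochastically at most $T/(T+T')$, where $T'$ is an independent standard exponential. This last ratio is uniform on $[0,1]$.

Draw independent uniform signs $\xi_x,\xi'_x$. We bound the failure probabilities along the ideal run, in which all earlier decisions are correct. In that run, the sets and questions below are independent of these signs.

**Finding its bucket.** Fix $\tau\in(0,1)$, and hash $\mathcal X$ uniformly into $k=\lceil\tau^{-3}\rceil$ buckets. For each bucket $j$, measure $a_j=\sum_{x\in j}\xi_xv_x$. Choose the bucket with the largest $|a_j|$.

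Let $M_j=\max_{x\in j}v_x^2$, and let $\Pi_j=\sum v_x^2v_{x'}^2$ over ordered pairs of distinct points in the bucket. Both are zero for an empty bucket. Over the signs, $a_j^2$ has mean $\sum_{x\in j}v_x^2$ and variance $2\Pi_j$. Also $(\sum_{x\in j}v_x^2-M_j)^2\le\Pi_j$. Hence
$$\mathbb E\sum_j\frac{(a_j^2-M_j)^2}{v_J^4}\le\frac{3\,\mathbb E(1+\rho(\mathcal X))^2}{k}\le\frac{18}k.$$
Except with probability $72\tau$, every $|a_j^2-M_j|$ is less than $\tau v_J^2/2$. Except with probability $\tau$, every $x\ne J$ has $v_x^2\le(1-\tau)v_J^2$. On these two events the chosen bucket contains $J$.

**Reading a function.** Given $A\ni J$ and $c:A\to\{1,\dots,n\}$, measure
$$a=\sum_{x\in A}\xi_xv_x,\qquad a'=\sum_{x\in A}\xi_xv_xc(x),$$
and round $a'/a$. By Chebyshev's inequality, $|a|\ge|v_J|/2$ and $|a'-c(J)a|<|v_J|/4$, except with probability at most $20n^2\rho(A)$ over the signs. In that case the result is $c(J)$.

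**Shrinking the bucket.** This step follows Indyk et al. (2011). Let $A_0$ be the bucket of $J$, and let $n_0=0$. Put $l_i=\lfloor n_{i-1}/4\rfloor+1$ and $n_i=n_{i-1}+l_i$. Read a fresh uniform hash $c_i$ with $2^{l_i}$ values, and let
$$A_i=\{x\in A_{i-1}:c_i(x)=c_i(J)\}.$$
Then $\mathbb E\rho(A_i)\le2^{-n_i}/k$. The total failure probability of these readings is at most $\sum_i80\cdot2^{-n_{i-1}/2}/k\le280/k$. Since $n_1=1$ and $n_i\ge5n_{i-1}/4$, we reach $n_i\ge2b+\log_2r$ after $O(r+\log b)$ steps. Call the resulting set $A$.

**Answering the questions.** Measure $\sum_A\xi_xv_x$, $\sum_A\xi'_xv_x$ and $\sum_A\xi_x\xi'_xv_x$. Except with probability $3/k$, each has the sign of its term at $J$. Their product then has the sign of $\nu(J)$, which is the label.

Each interview question is now a known function of $J$ with $2^b$ values, and we read it on $A$. The $r$ readings fail with total probability at most $20r\,4^b2^{-n_i}/k\le20/k$.

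Each example thus costs $O(\tau^{-3}+r+\log b)$ calls and fails with probability at most $400\tau$. Take $\tau=\eta/(400m)$. ∎

### A.6 Remaining proofs

**Proof of Corollary 7.** Let $R=\mathrm{Rep}_{\alpha/2}(\mathcal H)+1$, and let $\pi$ achieve $R$. Draw $n=\lceil e^R\ln(3/\delta)\rceil$ classifiers from $\pi$, and add the two constant classifiers. With probability at least $1-\delta/3$, this list contains a classifier with error at most $\mathrm{opt}_\mu+3\alpha/4$.

Identify the inputs that the list does not distinguish. The resulting domain has at most $2^n$ points, and every teacher on it is $1/2$-biased with respect to the list. Empirical risk minimization over the list attains excess error $\alpha/4$ with probability $1-\delta/3$. It is an interview with
$$m=O\big(\alpha^{-2}\ln(n/\delta)\big),\qquad r=1,\qquad b=n+1.$$
Apply Theorem 6(2) with $\eta=\delta/3$.

For the second claim, use empirical risk minimization over $\mathcal H$, with $m=O(\alpha^{-2}(d+\ln(2/\delta)))$, $r=1$ and $b=\lceil\log_2(2N)\rceil$. ∎

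**Proof of Theorem 8.** Theorem 4 with a sufficiently small $\eta\le1/32$ gives (1)⇒(3). Fact (F1) and Corollary 7 give (3)⇒(2). The implication (2)⇒(1) is immediate, and (3)⇔(4) is (F1). ∎

**Proof of Proposition 9.** Take $\mathcal X\subseteq\{1,2,\dots\}$. For a classifier $h$, let $e(x)=\mu(x,-h(x))$. We find a point in the support of $e$ by random isolation, in the spirit of Mulmuley et al. (1987).

Let $\beta_x=\exp(-\vartheta_x)$, with independent $\vartheta_x$ uniform on $[0,\Theta_x]$. By Lemma 1, eight calls give
$$\sum_x\beta_xe(x)\qquad\text{and}\qquad\sum_x2^{-x}\beta_xe(x).$$
If the first sum is zero, then $h$ has error zero.

Otherwise, consider $x<x'$ in the support of $e$. The ratio of $\beta_xe(x)$ to $\beta_{x'}e(x')$ lies in $[16^{-x'},16^{x'}]$ with probability at most $2x'\ln16/\Theta_{x'}$. Choose $\Theta$ so that these bounds, summed over all pairs of positive integers, total at most $\delta/(L+1)$.

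The terms $\beta_xe(x)$ are summable, so there is a largest one, say at $J$. Outside the exceptional event, the others sum to at most $J16^{-J}$ times that term. The ratio of the two measured sums is then within $J16^{-J}/2<2^{-J-2}$ of $2^{-J}$. This identifies the counterexample $J$.

Feed these counterexamples to the standard optimal algorithm, which makes at most $L$ mistakes (Littlestone, 1988). Within $L+1$ rounds, its classifier has error zero. ∎

**Proof of Proposition 10.** Let $g\in\mathcal H$ be the teacher's classifier and $D$ its marginal. Choose $m$ so that, with probability $1-\delta/5$, every member of $\mathcal H$ agreeing with $g$ on $m$ random points has error at most $\alpha$ (Blumer et al., 1989). Put $\tau=2^{-m-3}$ and $\eta=\delta\tau/(20m)$.

Draw a first unlabeled sample, and keep one member of $\mathcal H$ for each labeling of it. For a large enough sample, with probability $1-\delta/5$, some retained $g'$ has $D(g'\ne g)\le\eta$. The retained classifiers partition $\mathcal X$ into at most $n=n(d,\alpha,\delta)$ cells.

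Draw fresh points $x_1,\dots,x_m$, lying in cells $A_1,\dots,A_m$. Since $g'$ is constant on cells,
$$\mathbb E\,\big|\mathbb E[g\mid A_i]-g(x_i)\big|\le4\eta.$$
With probability $1-\delta/5$, all $m$ of these deviations are at most $\tau$. With probability $1-\delta/5$, every $D(A_i)$ is at least $\delta/(5mn)$. A third sample of bounded size then gives estimates with $|D(A_i)/\widehat D(A_i)-1|\le\tau$, with probability $1-\delta/5$.

Use two calls to obtain the correlation of $g$ with $\sum_i2^i\mathbf 1_{A_i}/\widehat D(A_i)$. It differs from the integer $\sum_i2^ig(x_i)$ by less than $2^{m+2}\tau=1/2$. This integer determines every $g(x_i)$. Output a consistent member of $\mathcal H$. ∎

**Proof of Corollary 11.** The first claim is Theorem 8. For the second we use the mixing argument of Alon et al. (2019).

Fix $x_0$. The value of $\mathrm{Rep}_{1/4}$ on a union of two classes exceeds the larger of their values by at most $\ln2$. Hence some subclass $\mathcal H'=\{h\in\mathcal H:h(x_0)=y_0\}$ has infinite representation dimension.

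Suppose that a learner contradicts the claim. Let $\mu$ be $\epsilon$-biased for $\mathcal H'$, and put
$$p=\frac1{8T},\qquad\mu'=(1-p)\delta_{(x_0,y_0)}+p\mu.$$
Feedback for $\mu'$ can be computed from feedback for $\mu$. Run the learner with this feedback and with $T$ copies of $(x_0,y_0)$.

This sample has probability at least $7/8$ under $\mu'$, so the learner fails on it with probability at most $1/7$. When it succeeds,
$$p\,\mathrm{er}_\mu(\widehat h)\le\mathrm{er}_{\mu'}(\widehat h)\le p\inf_{h\in\mathcal H'}\mathrm{er}_\mu(h)+p/8.$$
We have obtained an $(\epsilon,1/8,1/4)$ feedback learner for $\mathcal H'$, which contradicts Theorem 8. ∎

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.
- A. Aggarwal, S. Kasiviswanathan, Z. Xu, O. Feyisetan and N. Teissier. Label inference attacks from log-loss scores. *ICML*, 2021.
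- N. Alon, R. Bassily and S. Moran. Limits of private learning with access to public data. *NeurIPS*, 2019.
- A. Andoni, R. Krauthgamer and K. Onak. Streaming algorithms via precision sampling. *FOCS*, 2011.
- A. Beimel, K. Nissim and U. Stemmer. Characterizing the sample complexity of pure private learners. *JMLR*, 2019.
- S. Ben-David and E. Dichterman. Learning with restricted focus of attention. *JCSS*, 1998.
- A. Beygelzimer, S. Dasgupta and J. Langford. Importance weighted active learning. *ICML*, 2009.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.
- N. Bshouty and V. Feldman. On using extended statistical queries to avoid membership queries. *JMLR*, 2002.
- X. Cao, Y. Guo, I. W. Tsang and J. T. Kwok. Black-box generalization of machine teaching. arXiv:2206.15205, 2022.
- C. Cortes, G. DeSalvo, C. Gentile, M. Mohri and N. Zhang. Active learning with disagreement graphs. *ICML*, 2019.
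- S. Dasgupta, D. Hsu, S. Poulis and X. Zhu. Teaching a black-box learner. *ICML*, 2019.
- V. Feldman. Robustness of evolvability. *COLT*, 2009.
- V. Feldman. Distribution-independent evolvability of linear threshold functions. *COLT*, 2011.
- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- V. Feldman and D. Xiao. Sample complexity bounds on differentially private learning via communication complexity. *SIAM J. Comput.*, 2015.
- S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, 2016.
- S. Hanneke. Agnostic active learning is always better than passive learning. *NeurIPS*, 2025.
- S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.
- M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
- P. Indyk, E. Price and D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
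- R. Jayaram and D. Woodruff. Perfect $L_p$ sampling in a data stream. *FOCS*, 2018.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
- R. Kunsch, E. Novak and M. Wnuk. Randomized approximation of summable sequences: adaptive and non-adaptive. arXiv:2308.01705, 2024.
- R. Kunsch and M. Wnuk. Sharp bounds for non-adaptive randomized approximation of high-dimensional vectors. arXiv:2608.00148, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- W. Liu, B. Dai, X. Li, Z. Liu, J. Rehg and L. Song. Towards black-box iterative machine teaching. *ICML*, 2018.
- K. Mulmuley, U. Vazirani and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- E. Price and D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
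- J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.
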